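# SGD Squares the Mixture: Capacity Competition in Two-Layer Networks with Orthogonal Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity-based explanations of data mixing laws assume that a model with room for $N$ skills learns the $N$ skills that lower its training loss most. The target mixture $w$ is then the best training mixture once data are plentiful. We derive the allocation from the training dynamics of a nonlinear network and show that this hypothesis fails.

Our setting is one-pass SGD, with small initialization and small steps, on a two-layer network of width $N$. The skills are orthogonal and polynomially many. The inputs are Gaussian, of dimension at least a large power of $N$. The activation is even or odd and has no affine component. For power-law skills, SGD ranks skills by the size of their gradients, and further training does not revise its choice.

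When each domain has its own outputs and skills differ only in amplitude, training on $h$ gives the allocation that is optimal for the weights $h_i^2$. The mixture $h_i\propto\sqrt{w_i}$ then asymptotically attains the least excess target loss of any width-$N$ network, however the domains share skills. When skills also differ in frequency, training on the target can halve the scaling exponent in $N$, and this is the worst case. For disjoint power-law tails, we give the mixing law with exact leading constants and a mixture that restores the optimum.

## 1 Introduction

The loss of a pretrained model on each domain depends on the proportions in which the domains were mixed. Empirical laws describe this dependence (Ye et al., 2025; Shukor et al., 2025). Dai and Zheng (2026) explain it by two effects: the domains compete for a finite capacity, and each domain has a noise term that decreases with its amount of data.

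Their account of the first effect rests on the **optimal allocation hypothesis**: training gives the capacity to the skills that reduce the training loss most. Their linear model builds this allocation into a fixed feature map. They observe that the hypothesis by itself makes the target mixture optimal, contrary to experience, and they attribute the difference to noise. On this account, the benefit of choosing a mixture vanishes as the data grow.

We ask how capacity is allocated when a nonlinear network has to learn its features. In the model of Section 4, with orthogonal skills, high-dimensional Gaussian inputs and a purely nonlinear activation, two mechanisms determine the answer for small-step SGD from small initialization.

- **A race for neurons.** Each neuron goes to the first free skill that it detects. Detection is governed by the size of a skill's gradient, which ranks skills differently from the loss they cause.
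- **Lock-in.** Every assignment of the neurons to distinct skills is a local minimum. Training keeps the assignment it reaches first.

Table 1 lists the consequences. They hold for arbitrarily large data sets, so capacity competition alone can move the optimal mixture away from the target.

**Table 1.** Predictions after long training, as $N\to\infty$. The last column holds under Assumptions 4.1–4.3.

| Quantity | Optimal allocation | SGD |
|---|---|---|
| Optimal mixture: power-law amplitudes, any overlap (Corollary 5.1) | $w$ | $\propto\sqrt{w_i}$ |
| Optimal mixture: disjoint tails, common exponents (Corollary 5.3) | $w$ | $\propto w_i^{\rho}$, with explicit $\rho\in[\frac12,1]$ |
| Excess loss when training on $w$, spectrum $n^{-\alpha}$ (Corollary 5.4) | $N^{-(\alpha-1)}$ | $N^{-(\alpha-1)/2}$ in the worst case |

## 2 Related Work

**Capacity allocation.** The hypothesis goes back to the Quantization Model of Michaud et al. (2023). Gu et al. (2025), Li et al. (2026) and Dai and Zheng (2026) apply it to mixtures. It is natural for a linear bottleneck, which has no spurious local minima (Baldi and Hornik, 1989). Huang et al. (2026) study how frequent and rare tasks compete for neurons.

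**Training away from the target.** Medvedev et al. (2025) derive mismatched optimal mixtures from finite-sample learning curves. Wu et al. (2026) study when mixtures improve scaling laws in high-dimensional regression. In the model of Wang et al. (2026), the advantage over matching the target disappears as the budget grows, whereas ours persists. Sampling in proportion to a power of the domain weights, including the square root, is an established multilingual heuristic (Conneau and Lample, 2019).

**Dynamics of feature learning.** Saxe et al. (2014) showed that gradient size sets the order of learning in linear networks. Ben Arous et al. (2025) obtain scaling laws for scalar-output quadratic networks.

The closest analysis is that of Ren et al. (2025), for one domain, a scalar output and an even activation of information exponent above two. Our proof uses two ideas from that line of work. One is the greedy matching of neurons to teacher directions, which also appears in Ben Arous et al. (2024). The other is the removal of learned directions from the residual under small initialization (Ge et al., 2021).

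Ren et al. follow training until about $N/\log N$ of the $N$ neurons are in use. Capacity competition requires following it until every neuron is taken, and afterwards. We do this for mixtures with vector outputs, and obtain exact constants. Their sample complexity is much better than ours, which is polynomial but not optimized.

## 3 Preliminaries and Problem Description

**Problem setup.** There are $K$ domains. A model of capacity $N$ is trained on $D$ examples drawn with weights $h\in\Delta^{K-1}$. Its loss on domain $i$ is $L_i$, of which $E_i$ is irreducible. Given target weights $w$ with positive entries, we want to minimize
$$J(h)=\sum_i w_i(L_i-E_i).$$

**The optimal allocation hypothesis.** Let $\lambda_k^{(i)}$ be the loss on domain $i$ from not learning skill $k$. The *value* of the skill is $\lambda_k(h)=\sum_i h_i\lambda_k^{(i)}$. The hypothesis says that the $N$ most valuable skills are learned.

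In the "Shared Head, Disjoint Tail" structure of Dai and Zheng, the first $H$ skills are common to all domains. Domain $i$ also has private skills with losses $l^{-\alpha_i}$, for $l>H$ and some $\alpha_i>1$. For fixed $H$ and large $N$, the hypothesis gives this domain
$$x_i^*(h,N)=(h_i/\Lambda)^{1/\alpha_i}\ \text{ skills, where $\Lambda$ is chosen so that }\sum_i x_i^*=N. \tag{1}$$
The capacity term in their law for $L_i$ is $(x_i^*)^{1-\alpha_i}/(\alpha_i-1)$.

## 4 Theoretical Framework for Learned Allocation

### 4.1 Skills and Domains

Inputs are $x\sim\mathcal N(0,I_d)$. There are $P$ skills, and skill $k$ is the feature $\sigma(x_k)$. Any orthonormal directions would serve equally well, since training is rotation invariant. The output space is an orthogonal sum $V=V_1\oplus\dots\oplus V_P$, and all domains share the teacher
$$f^*(x)=\sum_{k=1}^P a_k\,\sigma(x_k),\qquad a_k\in V_k,\quad\|a_k\|\le1 .$$

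Domains differ in which outputs they score. An example consists of $x$, a random orthogonal projection $\Pi$ that maps each $V_k$ into itself, and the label $y=\Pi(f^*(x)+\zeta)$. Given the domain, $x$, $\Pi$ and $\zeta$ are independent, with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le d$.

Let $M_i$ be the mean of $\Pi$ in domain $i$, and let $M(h)=\sum_i h_iM_i$. Write $\|a\|_M^2=a^\top Ma$ for vectors and $\|f\|_M^2=\mathbb E\|f(x)\|_M^2$ for functions. Then
$$L_i=\mathbb E\|\Pi f(x)-y\|^2=\|f-f^*\|_{M_i}^2+E_i,\qquad \lambda_k^{(i)}=a_k^\top M_ia_k .$$
Besides its value, each skill has a *speed* $s_k\ge0$:
$$\lambda_k(h)=a_k^\top M(h)\,a_k,\qquad s_k^2=a_k^\top M(h)^2a_k .$$
We write $\lambda_{(n)}$ and $s_{(n)}$ for the $n$-th largest value and speed. Two special cases correspond to the two models of Dai and Zheng.

- **Amplitude model.** Take $V_k=\mathbb R^K$ and $a_k=\big((\lambda_k^{(i)})^{1/2}\big)_{i\le K}$. Domain $i$ scores coordinate $i$ of every block. This realizes any nonnegative table with $\sum_i\lambda_k^{(i)}\le1$, so the overlap is arbitrary. Here
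$$s_k^2=\sum_i h_i^2\lambda_k^{(i)}. \tag{2}$$
- **Frequency model.** Take $V_k=\mathbb R$, and let the mixture score output $k$ with probability $p_k$. Then $\lambda_k=p_ka_k^2$ and $s_k^2=p_k^2a_k^2$.

### 4.2 Network and Training

The learner is
$$f(x)=\sum_{j=1}^N u_j\,\|v_j\|\,\sigma(\langle\bar v_j,x\rangle),\qquad u_j\in V,\quad v_j\in\mathbb R^d,\quad \bar v_j=v_j/\|v_j\| .$$
As in a ReLU network, each hidden unit is positively homogeneous in its weights. All weights start as independent $\mathcal N(0,\varepsilon^2/d)$ variables. Both layers are trained by one-pass SGD on $\frac12\|\Pi f(x)-y\|^2$, with batch size one and deterministic step sizes $\eta_0,\dots,\eta_{D-1}$. The *training time* is $t=\sum_n\eta_n$.

We let $N\to\infty$ with $K$, $w$ and $\sigma$ fixed. Everything else, including $h$, may depend on $N$.

**Assumption 4.1 (Activation).** The function $\sigma$ is even or odd and locally Lipschitz, and $\sigma'$ has polynomial growth. For $Z\sim\mathcal N(0,1)$, we have $\mathbb E\sigma(Z)=\mathbb E[Z\sigma(Z)]=0$ and $\mathbb E\sigma(Z)^2=1$.

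Examples are suitable multiples of $|z|-\sqrt{2/\pi}$, $z^2-1$ and $z^3-3z$. ReLU and tanh are excluded because they have a linear component. Let $q\ge2$ be the lowest degree in the orthonormal Hermite expansion of $\sigma$, and let $\kappa_q$ be the square of its coefficient.

**Assumption 4.2 (Sizes and decay).** For some constant $C_0$,
$$N\log N\le P\le\dim V\le N^{C_0},\qquad M(h)\succeq N^{-C_0}I,\qquad \min_k s_k\ge N^{-C_0}.$$
In addition, $s_{(\lceil N\log N\rceil)}/s_{(N)}\to0$.

**Assumption 4.3 (Training regime).** For a sufficiently large constant $C_1=C_1(\sigma,C_0)$,
$$d\ge N^{C_1},\qquad e^{-d^{1/4}}\le\varepsilon\le d^{-q-1},\qquad \max_n\eta_n\le\varepsilon^{C_1}(1+t)^{-3}.$$

With $\varepsilon=d^{-q-1}$, polynomial training times take polynomially many examples. There is no upper limit on $t$ or $D$. For example, $\eta_n=D^{-4/5}$ is allowed for all large $D$.

### 4.3 Loss Analysis

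The best network obeys the optimal allocation hypothesis exactly.

**Proposition 4.4.** Under Assumption 4.1, the minimum of $\sum_i w_i(L_i-E_i)$ over all width-$N$ networks is
$$\mathrm{OPT}=\sum_{n>N}\lambda_{(n)}(w).$$

The trained network ranks skills by speed instead. Define
$$t_N=\frac{(q+1)^{(q-1)/2}}{(q-1)\,q^{q/2}\,\kappa_q}\left(\frac{d}{2\log N}\right)^{(q-1)/2}.$$

**Theorem 4.5 (Mixing law).** Let Assumptions 4.1–4.3 hold. Fix $\delta\in(0,1)$ and put
$$\theta_\pm=(1\pm\delta)\max\big\{s_{(\lceil(1\mp\delta)N\rceil)},\ t_N/t\big\}.$$
With probability tending to one, the last SGD iterate satisfies, for every domain $i$,
$$(1-\delta)\sum_{k:\,s_k<\theta_-}\lambda_k^{(i)}-\sqrt\varepsilon\ \le\ L_i-E_i\ \le\ \sum_{k:\,s_k<\theta_+}\lambda_k^{(i)}+\sqrt\varepsilon .$$

Informally, skill $k$ is learned at time $t_N/s_k$ if a neuron is still free. We call a run *saturated* if $t\ge2t_N/s_{(2N)}$. A saturated run keeps approximately the $N$ fastest skills. This is the optimal allocation for $M(h)^2$ in place of $M(h)$.

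**Proposition 4.6 (Lock-in).** Under the same assumptions, continue a saturated run for any time $t'$ on another mixture $h'$ with $M(h')\succeq N^{-C_0}I$. Suppose the step-size bound holds for the whole run with $t+t'$ in place of $t$. Then, with probability tending to one, each $L_i$ changes by at most $2\sqrt\varepsilon$.

The proofs are in Appendices A–D.

## 5 Predicting the Optimal Data Mixture

Assumptions 4.1–4.3 are in force throughout this section. Asymptotic statements about trained networks hold in probability. The proofs are in Appendix E.

### 5.1 Arbitrary Overlap

**Corollary 5.1 (Square-root rule).** In the amplitude model, suppose that $\lambda_{(n)}(w)=(1+o(1))\,cn^{-\alpha}$ uniformly for $N/2\le n\le2N$, with constants $c>0$ and $\alpha>1$. Then a saturated run on
$$h_i^*=\frac{\sqrt{w_i}}{\sum_j\sqrt{w_j}}$$
has $J(h^*)=(1+o(1))\,\mathrm{OPT}$.

This mixture does not depend on the spectra, the overlap, the width or the activation, so nothing has to be fitted. By Proposition 4.4, no other mixture, curriculum or optimizer does better to leading order at the same width.

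### 5.2 Shared Head and Disjoint Tails

Now take the frequency model with a fixed number $H$ of head skills, which have $a_k=1$ and are always scored. Domain $i$ has private skills $l=H+1,\dots,N^2$. It scores skill $l$ with probability $l^{-\varphi_i}$, and the squared amplitude of that skill is $l^{-(\alpha_i-\varphi_i)}$. The constants satisfy $\alpha_i>1$ and $0\le\varphi_i\le\alpha_i$.

For every $\varphi_i$ the skill losses are $l^{-\alpha_i}$, as in Section 3. The speeds are $h_il^{-\gamma_i}$, where $\gamma_i=(\alpha_i+\varphi_i)/2$. Define
$$x_i(h,N)=(h_i/\theta_N)^{1/\gamma_i},\quad\text{where $\theta_N$ is chosen so that }\sum_i x_i(h,N)=N .$$

**Corollary 5.2 (Exact constants).** If $\min_i h_i\ge N^{-O(1)}$, then Assumption 4.2 holds automatically, and
$$L_i-E_i=\frac{1+o(1)}{\alpha_i-1}\,\min\big\{x_i(h,N),\ (h_it/t_N)^{1/\gamma_i}\big\}^{1-\alpha_i}$$
whenever the minimum tends to infinity.

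When all $\varphi_i=0$, the allocation $x_i(h,N)$ is exactly (1) evaluated at the weights $h_i^2$.

**Corollary 5.3 (Optimal mixture).** A saturated run on $h_i^*\propto x_i^*(w,N)^{\gamma_i}$ has $J(h^*)=(1+o(1))\,\mathrm{OPT}$. If all domains have the same $\alpha$ and $\varphi$, then
$$h_i^*\propto w_i^{\rho},\qquad \rho=\frac{\alpha+\varphi}{2\alpha}\in[\tfrac12,1].$$
In that case, for a saturated run on any other fixed mixture with positive weights, $J/\mathrm{OPT}$ tends to a constant greater than one.

For example, with $\alpha=2$ and $\varphi=0$, training on the target loses a factor $K/(\sum_i\sqrt{w_i})^2$. This can be arbitrarily close to $K$.

### 5.3 The Scaling Exponent

**Corollary 5.4.** Consider saturated runs and let $\alpha>1$.

1. In the general model, if $\lambda_{(n)}(w)\le Cn^{-\alpha}$ for all $n$, then $J(w)=O(N^{-(\alpha-1)/2})$.
2. In Section 5.2, take $K=2$, $\alpha_1=\alpha_2=\alpha$, $\varphi_1=0$ and $\varphi_2=\alpha$. Every fixed mixture with positive weights, including $w$, has $J=\Theta(N^{-(\alpha-1)/2})$. The mixture of Corollary 5.3 has $h_1^*=\Theta(N^{-\alpha/2})$ and $J(h^*)=\Theta(N^{-(\alpha-1)})$.

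The two domains in part 2 have identical skill losses, so the optimal allocation hypothesis cannot distinguish them. Yet a mixture that shifts with the width doubles the exponent, however much data is available.

## 6 Conclusion and Future Work

In this model, capacity goes to the skills that SGD detects first. Choosing the mixture corrects the resulting misallocation, which more data does not. These results are compatible with the theorem of Dai and Zheng, which concerns a fixed feature map. We have not tested them on language models, and three questions remain open.

**Activations with a linear component.** Some assignments then become unstable, so part of the capacity may be reallocated.

**Larger steps and other optimizers.** Our steps are small enough that gradient noise is negligible. Stronger noise or adaptive preconditioning may change the allocation.

**Non-orthogonal skills.** Domains may share skills arbitrarily, but distinct skills are orthogonal in both input and output space.

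## Appendix A. Notation and the Best Network

**Conventions.** Constants $c,C>0$ depend only on $\sigma$ and, where it appears, on $\delta$. We write $X\lesssim Z$ or $X=O^*(Z)$ if $\|X\|\le N^{C'}Z$, where $C'$ depends on $\sigma$ and $C_0$ but not on $C_1$. The constant $C_1$ is chosen last. Hence each $O^*(d^{-1/4})$ term below is negligible against each quantity that is $\gtrsim1$.

Put
$$M=M(h),\qquad b_k=Ma_k\in V_k,\qquad \omega=\varepsilon/\sqrt d,\qquad t_0=d^{(q-1)/2}/\kappa_q .$$
Then $M\preceq I$ and $s_k=\|b_k\|\le1$. Assumption 4.3 gives
$$\varepsilon^{3/2}\lesssim d^{-1/2}\omega/t_0,\qquad \log(1/\omega)\lesssim d^{-1/4}t_0. \tag{3}$$
The population objective is $\mathcal L=\frac12\|f-f^*\|_M^2$. Neuron $j$ is $z_j=(u_j,v_j)$. Its $k$-th block $z_{jk}=(u_{jk},v_{jk})$ consists of the $V_k$-component of $u_j$ and the $k$-th coordinate of $v_j$. For a set $S$ of skills, let $f_S=\sum_{k\in S}a_k\sigma(x_k)$.

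**The kernel.** Let $\kappa_n$ be the squared Hermite coefficients of $\sigma$, and let $\kappa(\varrho)=\sum_{n\ge q}\kappa_n\varrho^n$. Then $\kappa(1)=1$ and $\kappa'(1)=\mathbb E\sigma'(Z)^2<\infty$. Termwise estimates give
$$|\kappa(\varrho)|\le|\varrho|^q,\quad |\kappa'(\varrho)|\le C|\varrho|^{q-1},\quad 1-\kappa(\varrho)\le C(1-\varrho),\quad (1-\varrho^2)|\kappa''(\varrho)|\le C. \tag{4}$$
The last bound, for $|\varrho|<1$, uses $(n-1)|\varrho|^{n-2}(1-|\varrho|)\le1$.

Let $\psi(v)=\|v\|\sigma(\langle\bar v,\cdot\rangle)\in L^2$. With $\varrho=\langle\bar v,\bar v'\rangle$,
$$\mathcal K(v,v'):=\langle\psi(v),\psi(v')\rangle=\|v\|\|v'\|\kappa(\varrho),\qquad \nabla_v\mathcal K=\|v'\|\big[\kappa(\varrho)\bar v+\kappa'(\varrho)(\bar v'-\varrho\bar v)\big]. \tag{5}$$
The map $\psi$ is Lipschitz, because
$$\|\psi(v)-\psi(v')\|^2=(\|v\|-\|v'\|)^2+2\|v\|\|v'\|(1-\kappa(\varrho))\le C\|v-v'\|^2 .$$

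**Proof of Proposition 4.4.** Let $W=M(w)^{1/2}$. By (5),
$$\|f-f^*\|_{M(w)}^2=\sum_n\kappa_n\Big\|\sum_j\|v_j\|\,Wu_j\otimes\bar v_j^{\otimes n}-\sum_kWa_k\otimes e_k^{\otimes n}\Big\|^2 .$$
View each tensor as a matrix whose columns are indexed by the last factor. The first has rank at most $N$. The second has singular values $\sqrt{\lambda_k(w)}$. By the Eckart–Young theorem, each squared distance is at least $\sum_{m>N}\lambda_{(m)}(w)$, and $\sum_n\kappa_n=1$. The bound is attained by $f_S$, where $S$ consists of the $N$ most valuable skills. ∎

## Appendix B. The Race

### B.1 One Neuron and One Skill

Let $G=(\mu,\beta)$ follow the gradient flow of $F=\mu\beta^q$ from $G(0)=g$:
$$\frac{d\mu}{dT}=\beta^q,\qquad \frac{d\beta}{dT}=q\mu\beta^{q-1}. \tag{6}$$
Let $\tau(g)\in(0,\infty]$ be its blow-up time. By homogeneity, $\tau(g)=\|g\|^{1-q}\tau(\bar g)$. The flow commutes with the map $(\mu,\beta)\mapsto((-1)^q\mu,-\beta)$, so it suffices to treat $\beta(0)>0$. In that case $\beta$ stays positive.

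The maximum of $F$ on the unit circle is $F_*=q^{q/2}(q+1)^{-(q+1)/2}$. Put $\tau_*=1/((q^2-1)F_*)$.

**Lemma B.1.** Suppose $\beta(0)>0$.

1. We have $\tau(g)\ge\tau_*\|g\|^{1-q}$. If $F(\bar g)>0$, then $\tau(g)\le\tau_*\|g\|^{1-q}F_*/F(\bar g)$.
2. If $\|G(T)\|\ge C\|g\|$, then $\min(\mu,\beta)\ge c\|G\|$ at time $T$, and $\|G(T)\|\le C(\tau(g)-T)^{-1/(q-1)}$.
3. Let $B\ge2$ and $T_1\le B$. Suppose $\|G\|\le B$ on $[0,T_1]$, and that $\beta(0)$ and $|\mu(0)+\beta(0)/\sqrt q|$ are at least $1/B$. Then any curve from $g$ that solves (6) up to an error $\iota\le B^{-2C}$ stays within $B^C\iota$ of $G$ on $[0,T_1]$. If also $\tau(g)<\infty$, then $\beta\ge1/B$ throughout.

*Proof.* (1) We have $\frac d{dT}\|G\|=(q+1)F(\bar G)\|G\|^q$. The direction $\bar G$ follows a time change of the gradient flow of $F$ on the circle, so $F(\bar g)\le F(\bar G)\le F_*$. Integrating gives both bounds.

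(2) The quantities $p_\pm=\beta/\sqrt q\pm\mu$ satisfy
$$\frac{dp_\pm}{dT}=\pm\sqrt q\,\beta^{q-1}p_\pm .$$
Thus $|p_-|$ is nonincreasing, and $p_++p_->0$. So $\|G\|\ge C\|g\|$ forces $p_+\ge2|p_-|$. This gives $\min(\mu,\beta)\ge c\|G\|$, and hence $F(\bar G)\ge c$. Now apply part 1 starting from $G(T)$.

(3) If $p_+(0)<0$, then $\mu<0$ forever. In this case $\beta$ and $\|G\|$ decrease, and $\tau=\infty$. If $p_+(0)>0$, then $\beta$ decreases while $\mu<0$ and increases afterwards. While $\mu\le0$ we have $\beta\ge\sqrt q\,p_+\ge1/B$. Hence $\beta\ge1/B$ throughout.

In both cases, the total increase of $\log\beta$ on $[0,T_1]$ is at most $2\log B$. The top eigenvalue $\ell$ of $\nabla^2F(G)$ satisfies
$$0\le\ell\le q\beta^{q-1}+q(q-1)(\mu\beta^{q-2})_+=\sqrt q\,\frac{d\log|p_+|}{dT}+(q-1)\Big(\frac{d\log\beta}{dT}\Big)_+ .$$
Therefore $\int_0^{T_1}\ell\le C\log B$. While the distance $e$ between the two curves is at most $B^{-q}$, it satisfies $de/dT\le(\ell+CB^{q-2}e)e+\iota$. Grönwall's inequality gives $e\le B^C\iota$. For $C>q$, this bound is below $B^{-q}$, so it holds on the whole interval. ∎

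### B.2 Many Neurons and Many Skills

Let $\mu_{jk}=\langle u_j,b_k\rangle/s_k$. The $b_k$ are orthogonal, so the initial vectors $g_{jk}=(\mu_{jk},v_{jk})/\omega$ are independent standard Gaussians in $\mathbb R^2$. Put
$$T_{jk}=\tau(g_{jk})/s_k .$$
The *race* goes through the finite $T_{jk}$ in increasing order. It matches neuron $j$ to skill $k$ at time $T_{jk}$ if both are still free.

Race time corresponds to training time divided by $t_0$. Let $T_{\rm end}=t/t_0$, and let $S$ be the set of skills matched by then. Put $\tau_N=\tau_*(2\log N)^{-(q-1)/2}$, so that $t_N/t=\tau_N/T_{\rm end}$.

**Lemma B.2.** With probability tending to one:

1. Every neuron is matched by time $\bar T=(1-\delta)^{-1/2}\tau_N/s_{(\lceil(1+\delta)N\rceil)}$.
2. For each $i$, we have $\sum_{k\in S:\,s_k<\theta_-}\lambda_k^{(i)}\le\delta\sum_{k:\,s_k<\theta_-}\lambda_k^{(i)}$.
3. Every skill with $s_k\ge\theta_+$ belongs to $S$.

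*Proof.* For a standard Gaussian $g\in\mathbb R^2$, the direction is uniform and independent of the norm, and $\Pr(\|g\|\ge R)=e^{-R^2/2}$. Lemma B.1(1) therefore gives
$$\Pr(\tau(g)\le x\tau_N)\le N^{-x^{-2/(q-1)}}\quad\text{for all }x>0. \tag{7}$$
Restricting $\bar g$ to a short arc around a maximizer of $F$ gives, for fixed $x>1$ and large $N$,
$$\Pr(\tau(g)\le x\tau_N)\ge N^{-1+c(x)},\qquad c(x)>0. \tag{8}$$

We also use a deletion argument. Suppose neuron $j$ is free at time $T$. Then the race up to $T$ coincides with the race without $j$, which is independent of $(T_{jk})_k$. Moreover, $T_{jk}>T$ for every skill $k$ that is free at time $T$ in that race. The same holds with neurons and skills exchanged.

(1) In the race without $j$, at least $\delta N$ of the fastest $\lceil(1+\delta)N\rceil$ skills are free at $\bar T$. By (8), each has $T_{jk}\le\bar T$ with probability at least $N^{-1+c}$, independently. So $j$ is free at $\bar T$ with probability at most $e^{-\delta N^c}$. Take a union bound over $j$.

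(2) If $s_k<\theta_-$, then $s_k\min(T_{\rm end},\bar T)\le\sqrt{1-\delta}\,\tau_N$. On the event in part 1, such a skill can be in $S$ only if $\min_j\tau(g_{jk})\le\sqrt{1-\delta}\,\tau_N$. By (7), this has probability at most $N^{-c}$. Apply Markov's inequality to the weighted sum.

(3) Let $T^\circ=\sqrt{1+\delta}\,\tau_N/\theta_+$, which is at most $T_{\rm end}$. A skill outside the fastest $\lceil(1-\delta)N\rceil$ has $s_kT^\circ\le\tau_N/\sqrt{1+\delta}$. By (7), it is matched by $T^\circ$ with probability at most $N^{-c}$.

A skill outside the fastest $\lceil N\log N\rceil$ has $s_kT^\circ=o(\tau_N)$ by Assumption 4.2. For such skills this probability is smaller than every negative power of $N$. Since $P\le N^{C_0}$, the expected number of skills of either kind matched by $T^\circ$ is $o(N)$. So, with probability tending to one, at least $\delta N/2$ neurons are free at $T^\circ$.

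A skill with $s_k\ge\theta_+$ has $s_kT^\circ\ge\sqrt{1+\delta}\,\tau_N$. By deletion and (8), the probability that it is free at $T^\circ$ while at least $\delta N/2$ neurons are free is at most $e^{-\delta N^c/2}$. There are at most $N$ such skills, so a union bound finishes the proof. ∎

### B.3 The Good Event

With probability tending to one, the initialization has the following properties.

- **(G1)** For all $j,k$, we have $\|z_{jk}\|\lesssim\omega$ and $\|v_j\|^2=\varepsilon^2(1+O^*(d^{-1/2}))$.
- **(G2)** Every $g_{jk}=(\mu,\beta)$ has $|\beta|\gtrsim1$ and $|\mu\pm\beta/\sqrt q|\gtrsim1$.
- **(G3)** For some $\Delta\gtrsim1$, the finite $T_{jk}$ are at distance at least $\Delta$ from each other, from $0$ and from $T_{\rm end}$.
- **(G4)** Every neuron is matched by time $2\tau_N/s_{(2N)}\lesssim1$.

Properties (G1) and (G2) follow from moment bounds, bounded Gaussian densities and union bounds over $N^{O(1)}$ events. Property (G4) follows from Lemma B.2(1) with $\delta=1/2$.

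For (G3), condition on the directions $\bar g_{jk}$. The finite $\log T_{jk}$ are then independent with uniformly bounded densities. By a union bound, they are separated from each other and from $\log T_{\rm end}$ by $N^{-1}(NP)^{-2}$, except with probability $O(1/N)$. Finally, $T_{jk}\gtrsim1$ by (G1) and Lemma B.1(1).

## Appendix C. Training Follows the Race

An *approximate flow* is an absolutely continuous curve that starts at the initialization and satisfies
$$\|\dot z+\nabla\mathcal L(z)\|\le\xi:=\varepsilon^3/(1+t)$$
almost everywhere. Dots denote derivatives in training time.

**Proposition C.1.** Assume (G1)–(G4). An approximate flow on any initial part of $[0,t]$ satisfies $\|v_j\|\ge\varepsilon/2$ and $\|z_j\|\lesssim1$ throughout. If it is defined up to time $t$, then $\|f-f_S\|_{L^2}\lesssim\varepsilon$ at that time.

### C.1 The Bootstrap

Let neuron $j$ be matched to skill $k(j)$ at race time $T_j$. The isometry $(u_j,v_j)\mapsto((-1)^qu_j,-v_j)$ preserves $f$, the race and the good event. We may therefore assume that $\beta_j:=v_{j,k(j)}$ is initially positive. Put $c_j=\beta_ju_{j,k(j)}$.

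For $k\ne k(j)$, let $U_{jk}$ be the first race time at which $j$ or $k$ is matched. By (G3), $T_{jk}\ge U_{jk}+\Delta$. Let $G_{jk}$ solve (6) from $g_{jk}$. By Lemma B.1(2) and (G1), there is a $Y$ with $2\le Y\lesssim1$ that bounds

- $\|G_{jk}(s_kT)\|$ for all $k\ne k(j)$ and $T\le U_{jk}$, and
- the initial values of $\|z_{jk}\|/\omega$ for all $j,k$.

Choose $\nu\gtrsim1$ with $\sqrt\nu\le\min\{\Delta/2,\ c(4Y)^{-q}\}$, where $c$ is sufficiently small.

We claim that the following hold for every $j$ at all race times $T\le\max_jT_j+\sqrt\nu$ at which the flow is defined.

- **(H1)** $\varepsilon^2/2\le\|v_j\|^2-\|u_j\|^2\le2\varepsilon^2$.
- **(H2)** $\beta_j\ge0$, $\ \|v_j-\beta_je_{k(j)}\|\le2\varepsilon$, and $\|z_{jk}\|\le4Y\omega$ for $k\ne k(j)$.
- **(H3)** $\|a_{k(j)}-c_j\|_M\le2$. If $T\le T_j-\nu$, then $\|c_j\|\le\varepsilon$. If $T\ge T_j+\sqrt\nu$, then $\|a_{k(j)}-c_j\|\le\varepsilon$.

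These hold strictly at time zero. Assume that they hold up to some time. Steps 1–6 show that they hold strictly up to that time, and that the last inequality holds strictly from $T_j+\sqrt\nu/2$ onward. The claim then follows by continuity.

Fix $j$ and drop that index. Write $r=\|v\|$.

**Step 1: Balance.** By (H1) and (H2), $r\ge\varepsilon/\sqrt2$ and $\|u\|\le r$. Both $\beta$ and $\|u_{k(j)}\|$ lie in $[r-3\varepsilon,r]$. Since $\|c_j\|\lesssim1$ by (H3), we get $\|z\|\lesssim1$.

Homogeneity gives $\langle u,\nabla_u\mathcal L\rangle=\langle v,\nabla_v\mathcal L\rangle$. So $r^2-\|u\|^2$ changes at rate $O^*(\xi)$. With (G1), this yields
$$r^2-\|u\|^2=\varepsilon^2(1+O^*(d^{-1/2})), \tag{9}$$
which makes (H1) strict.

**Step 2: Decoupling.** Another neuron $j'$, with $k'=k(j')$, acts on $z$ through the term
$$I(z,z')=\langle Mu,u'\rangle\,\mathcal K(v,v')$$
of $\mathcal L$, evaluated at $z'=z_{j'}$. Let $\hat z_{j'}=(u_{j'k'},\beta_{j'}e_{k'})$. By (H2), it is within $3\varepsilon$ of $z_{j'}$. We show that
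$$\nabla_zI(z,z_{j'})=\nabla_zI(z,\hat z_{j'})+O^*(\varepsilon^{3/2}). \tag{10}$$

Suppose first that $r\le\sqrt\varepsilon$. The function $I$ is the $M$-inner product of $u\,\psi(v)$ and $u'\psi(v')$, and $\psi$ is Lipschitz. So the two gradients differ by $O^*(r\varepsilon)$, which proves (10).

Suppose next that $r>\sqrt\varepsilon$. Since $k(j)\ne k'$, (H2) gives $|\langle v,v'\rangle|\lesssim\varepsilon$ and $|\langle Mu,u'\rangle|\lesssim\varepsilon$ for both choices of $z'$. By (4) and (5),
$$\|\nabla_vI\|\le C|\langle Mu,u'\rangle|\,|\langle v,v'\rangle|/r\lesssim\varepsilon^2/r .$$
For $z'=z_{j'}$, the bound $\|u'\|\le\|v'\|$ gives $\|\nabla_uI\|\le\langle v,v'\rangle^2/r$. For $z'=\hat z_{j'}$, we have $\|\nabla_uI\|\le\|c_{j'}\|v_{k'}^2/r$. So both gradients are $O^*(\varepsilon^{3/2})$, and (10) holds again.

Now $I(z,\hat z_{j'})=\langle Mc_{j'},u\rangle\mathcal K(v,e_{k'})$. Up to the error in (10), neuron $j'$ thus only changes the residual of its own skill. Define
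$$\rho_k=M(a_k-c_{j'})\ \text{ if }k=k(j')\text{ for some }j'\ne j,\qquad \rho_k=b_k\ \text{ otherwise.}$$
Then $\rho_k\in V_k$ and $\|\rho_k\|\le2$. With $\varrho_k=v_k/r$ and $\chi(\varrho)=\varrho\kappa'(\varrho)-\kappa(\varrho)$, we obtain
$$\begin{aligned}
\dot u_k&=r\kappa(\varrho_k)\rho_k-r^2Mu_k+O^*(\varepsilon^{3/2}),\\
\dot v&=\sum_k\langle\rho_k,u_k\rangle\kappa'(\varrho_k)e_k-\Gamma v+O^*(\varepsilon^{3/2}),\\
\Gamma&=u^\top Mu+\frac1r\sum_k\langle\rho_k,u_k\rangle\chi(\varrho_k).
\end{aligned}\tag{11}$$
Note that $\chi\ge0$ on $[0,1]$. Let $\Gamma_{\rm off}$ be the contribution to $\Gamma$ of the summands with $k\ne k(j)$. By (H2) and (4),
$$|\Gamma_{\rm off}|\lesssim(\omega/r)^{q+1}\lesssim1/(d\,t_0). \tag{12}$$

**Step 3: Search.** Let $T\le T_j-\nu$ and put $\tilde z_k=z_k/\omega$. Work for now up to the first time that $(\mu_{j,k(j)},\beta)/\omega$ is at distance one from $G_{j,k(j)}(s_{k(j)}T)$, or that the rest of $\tilde u_{k(j)}$ has moved by one. By Lemma B.1(2), the block $\tilde z_{k(j)}$ is $O^*(1)$ until then.

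It follows that $\|u\|\lesssim\omega$. Hence $r=\varepsilon(1+O^*(d^{-1/2}))$ by (9), and $|\Gamma|+r^2\lesssim1/(d\,t_0)$. Expanding $\kappa$ at zero in (11) and using (3) gives, for every $k$,
$$\frac{d\tilde u_k}{dT}=\tilde v_k^{\,q}\rho_k+O^*(d^{-1/2}),\qquad \frac{d\tilde v_k}{dT}=q\langle\rho_k,\tilde u_k\rangle\tilde v_k^{\,q-1}+O^*(d^{-1/2}).$$

We have $\rho_k=b_k$ for $k=k(j)$. For the other $k$, (H3) gives $\rho_k=b_k+O(\varepsilon)$ until time $U_{jk}-\nu$. On these intervals, Lemma B.1(3) applies with some $B\lesssim1$, by (G2) and (G4). So $(\mu_{jk},v_{jk})/\omega$ stays within $O^*(d^{-1/2})$ of $G_{jk}(s_kT)$. The part of $\tilde u_k$ orthogonal to $b_k$ moves by $O^*(d^{-1/2})$.

The provisional stopping time is therefore never reached. Throughout the search, $\beta>0$ and $\|c_j\|\lesssim\omega^2$. Also,
$$\|\tilde z_k\|\le3Y\quad\text{for }k\ne k(j)\text{ and }T\le U_{jk}-\nu. \tag{13}$$

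**Step 4: Escape.** In this step and the next, $k=k(j)$. We abbreviate $a_k,b_k,s_k,\varrho_k,\mu_{jk}$ to $a,b,s,\varrho,\mu$.

At time $T_j-\nu$, the solution of (6) has norm at least $(\tau_*/(s\nu))^{1/(q-1)}\ge CY$, by Lemma B.1(1) and the choice of $\nu$. So by Lemma B.1(2) and Step 3, the quantity $m=\min(\mu,\beta)$ is at least
$$m_0:=c\,(s\nu)^{-1/(q-1)}\omega\ \ge\ \omega .$$

Follow the neuron until $r$ first equals $\sqrt\varepsilon$. The terms $r^2Mu$ and $(u^\top Mu)v$ have norm at most $\varepsilon^{3/2}$, so (11) gives
$$\dot\mu=s\,r\kappa(\varrho)+O^*(\varepsilon^{3/2}),\qquad \dot\beta=s\mu\big[(1-\varrho^2)\kappa'(\varrho)+\varrho\kappa(\varrho)\big]-\Gamma_{\rm off}\beta+O^*(\varepsilon^{3/2}).$$
Here $r\kappa(\varrho)\ge\kappa_q\beta\varrho^{q-1}$, the bracket is at least $\kappa_q\varrho^{q-1}$, and $\varrho\ge m/(m+2\varepsilon)$.

For $m\ge\omega$, both main terms are $\gtrsim m/t_0$. By (3), they dominate the additive errors. The term $\Gamma_{\rm off}\beta$ affects $\dot m$ only when $\beta=m$, and it is then negligible by (12). So, almost everywhere,
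$$\dot m\ge\tfrac12s\kappa_q\,m\Big(\frac m{m+2\varepsilon}\Big)^{q-1}.$$
Since $m\le r\le\sqrt\varepsilon$, this phase lasts at most $\frac Cs\big[(\varepsilon/m_0)^{q-1}+\log(1/\omega)\big]$. In race time, that is at most $C\nu+O^*(d^{-1/4})$.

During this phase $\mu,\beta>0$ and $\|c_j\|\le\varepsilon$. The part of $u_k$ orthogonal to $b$ remains $O^*(\omega)$. At the end of the phase, Step 1 therefore gives $\mu,\beta=\sqrt\varepsilon+O(\varepsilon)$.

**Step 5: Fit.** Let $A=\|a\|_M\in[s,1]$ and $Q=\|a-c_j\|_M$. At the end of Step 4,
$$A^2-Q^2=2s\mu\beta-\|c_j\|_M^2\ge s\varepsilon,$$
so $A-Q\ge s\varepsilon/2$.

As long as $A-Q\ge s\varepsilon/4$, we have $r^2\ge\|c_j\|\ge A-Q\gtrsim\varepsilon$. By (H2), it follows that $\beta\ge r/2$ and $1-\varrho^2\le4\varepsilon^2/r^2$. Substitute these bounds into (11), and use (4), (12) and $\varepsilon^2/r\lesssim\varepsilon^{3/2}$. The result is
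$$\dot u_k=\beta M(a-c_j)+O^*(\varepsilon^{3/2}),\qquad \dot\beta=\langle u_k,M(a-c_j)\rangle+O^*(\varepsilon^{3/2}).$$
Hence $\dot c_j=(\beta^2I+u_ku_k^\top)M(a-c_j)+O^*(\varepsilon^{3/2})$. Since $\|M(a-c_j)\|^2\ge N^{-C_0}Q^2$ and $\beta^2\ge(A-Q)/4$,
$$\dot Q\le-\tfrac14N^{-C_0}(A-Q)\,Q+O^*(\varepsilon^{3/2}).$$

On the range $\varepsilon^{5/4}\le Q\le A-s\varepsilon/4$, we have $(A-Q)Q\gtrsim\varepsilon^{5/4}$, which dominates the error. So the condition $A-Q\ge s\varepsilon/4$ persists. Moreover, $Q$ falls to $\varepsilon^{5/4}$ within training time $O^*(\log(1/\varepsilon))$ and never exceeds that level again. By (3), this happens before race time $T_j+\sqrt\nu/2$.

From then on, $\|a-c_j\|\lesssim\varepsilon^{5/4}$ and $r\gtrsim1$. Throughout this phase $Q<A$, which implies $\langle b,u_k\rangle>0$. Steps 3–5 together make (H3) and the condition $\beta\ge0$ strict.

**Step 6: The other blocks.** After the search, the summand of $\Gamma$ with index $k(j)$ is nonnegative. Together with Step 3 and (12), this gives $\Gamma\ge-O^*(1/(d\,t_0))$ at all times. For $k\ne k(j)$, equations (11), (4) and (3) now give
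$$\frac d{dT}\|\tilde z_k\|\le C\|\rho_k\|(\varepsilon/r)^{q-1}(4Y)^q+O^*(d^{-1/2}).$$

On $[U_{jk}-\nu,\,U_{jk}+\sqrt\nu]$, the first term has integral at most $C\sqrt\nu(4Y)^q\le1$. After that interval, either $\|\rho_k\|\le\varepsilon$ or $r\gtrsim1$, so the first term is $O^*(\varepsilon)$. The total race time is $O^*(1)$. Starting from (13), we obtain $\|\tilde z_k\|\le3Y+1+o(1)<4Y$.

Similarly, the norm of $v^\perp=v-\beta e_{k(j)}$ grows at rate at most $O^*(\|v^\perp\|/d+\omega)$ in race time. So $\|v^\perp\|\le(1+o(1))\varepsilon$. This makes (H2) strict and closes the bootstrap.

Suppose $T_{\rm end}\le\max_jT_j+\sqrt\nu$. By (G3), $T_{\rm end}$ lies in none of the intervals $[T_j-\nu,T_j+\sqrt\nu]$. Then (H2), (H3) and the Lipschitz property of $\psi$ prove Proposition C.1. It remains to treat later times.

### C.2 Lock-in

Suppose all neurons are matched, so that $S=\{k(1),\dots,k(N)\}$. Put $\hat c_j=\|v_j\|u_j$ and
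$$R^2=\sum_j\big(\|\hat c_j-a_{k(j)}\|^2+\|\bar v_j-e_{k(j)}\|^2\big).$$

**Lemma C.2.** There is an $R_0\gtrsim1$ with the following property. For every block-diagonal $M'$ with $N^{-C_0}I\preceq M'\preceq I$, and whenever $R\le R_0$,
$$R^2\lesssim\|f-f^*\|_{M'}^2-\|f_S-f^*\|_{M'}^2\lesssim R^2 .$$

*Proof.* Take $R\le1$, and write $f-f_S=\sum_jd_j$, where
$$d_j=\hat c_j\sigma(\langle\bar v_j,x\rangle)-a_{k(j)}\sigma(x_{k(j)}).$$
With $a=a_{k(j)}$ and $\varrho=\langle\bar v_j,e_{k(j)}\rangle\ge1/2$,
$$\|d_j\|_{M'}^2=\|\hat c_j-\kappa(\varrho)a\|_{M'}^2+(1-\kappa(\varrho)^2)\|a\|_{M'}^2 .$$
We have $1-\varrho\le1-\kappa(\varrho)\le C(1-\varrho)$ and $2(1-\varrho)=\|\bar v_j-e_{k(j)}\|^2$. Also $\|a\|\ge s_{k(j)}\gtrsim1$. Therefore $R^2\lesssim\sum_j\|d_j\|_{M'}^2\le CR^2$.

Now expand $\|\sum_jd_j-(f^*-f_S)\|_{M'}^2$. Every cross term pairs two units that lie within $R$ of two different teacher units. Their output vectors have $M'$-inner product $O(R)$. Their features have inner product $O(R^2)$, because $q\ge2$. So the cross terms total $O^*(R^3)$, which is negligible for $R\le R_0$. ∎

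At race time $\max_jT_j+\sqrt\nu$, (H2) and (H3) give $R\lesssim\varepsilon$. Along an approximate flow,
$$\dot{\mathcal L}\le-\|\nabla\mathcal L\|^2+\xi\|\nabla\mathcal L\|\le\xi^2/4 .$$
So $\mathcal L$ rises by at most $\varepsilon^6$ over the rest of the run. By Lemma C.2 and continuity, $R\lesssim\varepsilon$ throughout. Hence $\|f-f_S\|_{L^2}\lesssim\varepsilon$.

Finally, (H1) and $\|\hat c_j\|\le2$ give $\|z_j\|\le C$. The balance argument of Step 1 then preserves (H1). This completes the proof of Proposition C.1. ∎

## Appendix D. Proof of the Main Theorem

**Proof of Theorem 4.5.** Let $\mathcal R$ be the region where $\|v_j\|\ge\varepsilon/4$ and $\|z_j\|\le d$ for all $j$. On $\mathcal R$, the stochastic gradient is unbiased and has second moment $d^{O(1)}$, by Assumption 4.1.

On the $\varepsilon/8$-neighbourhood of $\mathcal R$, the map $\nabla\mathcal L$ is locally Lipschitz with constant $d^{O(1)}/\varepsilon$. To see this, differentiate (5) and use (4). Each occurrence of $\kappa''$ comes with a factor $1-\varrho^2$, because $\bar v'-\varrho\bar v$ and $\nabla\varrho$ each contribute $\sqrt{1-\varrho^2}$.

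Let $z^{(n)}$ be the SGD iterates, stopped when they first leave $\mathcal R$, and let $\bar\eta=\max_n\eta_n$. Define the stopped martingale
$$Z_n=\sum_{l<n}\eta_l\big(\text{stochastic gradient at step }l-\nabla\mathcal L(z^{(l)})\big).$$
By Doob's inequality, $\max_n\|Z_n\|\le d^{O(1)}\sqrt{\bar\eta t}$ with probability at least $1-1/d$.

The corrected iterates $z^{(n)}+Z_n$ have increments $-\eta_n\nabla\mathcal L(z^{(n)})$. Interpolate them linearly in training time. During step $n$, this curve is within $d^{O(1)}(\sqrt{\bar\eta t}+\bar\eta)$ of $z^{(n)}$. Its velocity therefore differs from $-\nabla\mathcal L$ by at most
$$d^{O(1)}\varepsilon^{-1}(\sqrt{\bar\eta t}+\bar\eta)\le\varepsilon^3/(1+t),$$
where we used Assumption 4.3 and $d\le1/\varepsilon$.

The curve is thus an approximate flow up to the stopping time. On the good event, Proposition C.1 keeps it at distance at least $\varepsilon/4$ from the complement of $\mathcal R$. So SGD is never stopped.

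The last iterate consequently has $\|f-f_S\|_{L^2}\lesssim\varepsilon$, and
$$L_i-E_i=\sum_{k\notin S}\lambda_k^{(i)}+O^*(\varepsilon). \tag{14}$$
The error is at most $\sqrt\varepsilon$. Lemma B.2(2) gives the lower bound of the theorem, and Lemma B.2(3) gives the upper bound. ∎

**Proof of Proposition 4.6.** In a saturated run, (G3) and (G4) give $T_{\rm end}>\max_jT_j+\sqrt\nu$. So the corrected curve has $R\lesssim\varepsilon$ when the mixture changes.

The martingale argument above applies to the combined run, with $t+t'$ in place of $t$. In the second stage it gives an approximate flow for $M(h')$. The argument of Appendix C.2, with $M'=M(h')$, preserves both (H1) and $R\lesssim\varepsilon$. Hence (14) holds at the end of both stages with the same set $S$. ∎

## Appendix E. Proofs of the Corollaries

For large $C_1$ we have $\sqrt\varepsilon=o(\min_ks_k^2)$. Since $s_k^2\le\lambda_k(h)$, the additive error in Theorem 4.5 is negligible in each case below. In this appendix, constants may depend on the exponents and on $w$.

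**Proof of Corollary 5.1.** By (2), the squared speeds under $h^*$ are $\lambda_k(w)/(\sum_j\sqrt{w_j})^2$. At saturation, $s_k<\theta_+$ therefore means
$$\lambda_k(w)<(1+\delta)^2\lambda_{(\lceil(1-\delta)N\rceil)}(w).$$
For small $\delta$, the power law forces such a skill to have rank at least $(1-O(\delta))N$. By Theorem 4.5 and Proposition 4.4,
$$\mathrm{OPT}\le J(h^*)\le\mathrm{OPT}+O(\delta)N^{1-\alpha}.$$
Also $\mathrm{OPT}\ge N\lambda_{(2N)}(w)=\Omega(N^{1-\alpha})$. Let $\delta\to0$. ∎

**Proof of Corollary 5.2.** For $\theta\le1$, the number of skills with speed at least $\theta$ is
$$\sum_i\min\{N^2,(h_i/\theta)^{1/\gamma_i}\}+O(1).$$
Dividing $\theta$ by $x\ge1$ multiplies each power $(h_i/\theta)^{1/\gamma_i}$ by a factor between $x^{1/\max\gamma_i}$ and $x^{1/\min\gamma_i}$. Hence $s_{(\lceil(1\pm\delta)N\rceil)}=(1+O(\delta))\theta_N$ and $s_{(\lceil N\log N\rceil)}=o(\theta_N)$. The remaining conditions of Assumption 4.2 are immediate.

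Thus $\theta_\pm=(1+O(\delta))\theta$, where $\theta=\max\{\theta_N,t_N/t\}$. The minimum in the statement is $X=(h_i/\theta)^{1/\gamma_i}\le N$. Since $X\to\infty$, we have $\theta\to0$, so the head skills, which have speed one, lie above both thresholds.

Both sums in Theorem 4.5 therefore have the form
$$\sum_{(1+O(\delta))X<l\le N^2}l^{-\alpha_i}=(1+O(\delta)+o(1))\frac{X^{1-\alpha_i}}{\alpha_i-1}.$$
Let $\delta\to0$. ∎

**Proof of Corollary 5.3.** The same counting, applied to values and combined with Proposition 4.4, gives
$$\mathrm{OPT}=(1+o(1))\sum_i\frac{w_i\,x_i^*(w,N)^{1-\alpha_i}}{\alpha_i-1}.$$
The definition of $h^*$ gives $x_i(h^*,N)=x_i^*(w,N)\to\infty$ and $\min_ih_i^*\ge N^{-O(1)}$. At saturation, the minimum in Corollary 5.2 is $x_i(h^*,N)$, which proves the first claim.

With common exponents, $x_i^*\propto w_i^{1/\alpha}$, so $h_i^*\propto w_i^{\gamma/\alpha}$. For a fixed $h$, the shares $x_i(h,N)/N\propto h_i^{1/\gamma}$ do not depend on $N$. They equal the shares $x_i^*/N$ only when $h=h^*$. The latter shares are the unique minimizer of the strictly convex function $\sum_iw_ix_i^{1-\alpha}$ on the simplex, which proves the last claim. ∎

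**Proof of Corollary 5.4.** (1) For $h=w$, the bounds $M\preceq I$ and $\|a_k\|\le1$ give $s_k^2\le\lambda_k(w)\le s_k$. Take $\delta=1/2$. The first inequality gives $\theta_+=O(N^{-\alpha/2})$ at saturation. The second shows that every skill with $s_k<\theta_+$ has value below $\theta_+$. Hence
$$J(w)\le\sum_n\min\{Cn^{-\alpha},\theta_+\}+\sqrt\varepsilon=O(N^{-(\alpha-1)/2}).$$

(2) Here $\gamma_1=\alpha/2$ and $\gamma_2=\alpha$. For a fixed $h$,
$$x_1\sim N,\qquad \theta_N\sim h_1N^{-\alpha/2},\qquad x_2\sim(h_2/h_1)^{1/\alpha}\sqrt N .$$
Corollary 5.2 then gives $J=\Theta(N^{-(\alpha-1)/2})$. Both $x_1^*$ and $x_2^*$ are $\Theta(N)$. So $h_1^*/h_2^*=\Theta(N^{-\alpha/2})$, and Corollary 5.3 gives $J(h^*)=\Theta(N^{-(\alpha-1)})$. ∎
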